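# The Sharp Time of Nonlinear Feature Learning in Two-Layer GCNs on XOR-CSBM

Claude

*Autonomous unpublished manuscript*

## Abstract

Inagaki, Braun and Imaizumi described the training of a two-layer Graph Convolutional Network (GCN) on the XOR Contextual Stochastic Block Model (XOR-CSBM) by a difference equation for population gradients. We derive the equation for sampled gradients, prove its two learning phases, and determine how long learning takes. Suppose that each step uses $n$ nodes, with $n$ within polylogarithmic factors of the dimension $d$, and that the signal strength $\theta$ is fixed. With an explicit learning-rate schedule, every neuron aligns with its signal direction after
$$(1+o(1))\,\frac{\log d}{\log\left(1+\kappa n\theta^4/(4\pi d)\right)}$$
steps, where $\kappa\le1$ is an explicit statistic of the graph. No optimizer that acts neuron by neuron, including momentum and Adam, reaches a nonvanishing correlation sooner to first order. A second lower bound allows any loss, any optimizer and any layers above the first.

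## 1. Introduction

A GCN classifies a node by averaging learned features over its neighborhood. When the classes are not linearly separable, the first layer must find the informative directions before this averaging is useful. We ask how much data this search requires, and how the graph changes its cost.

Inagaki, Braun and Imaizumi [10] studied the search on XOR-CSBM. Their main result [10, Theorem 5] is an exact recursion for gradient descent with each gradient replaced by its expectation. By approximating this recursion, they identified a phase of signal growth followed by a phase of alignment. The recursion contains no sampling noise, so it does not determine how many graphs are needed.

We analyze the stochastic algorithm itself, for edge probabilities of any order and with possibly partial labels. We make three contributions.

- We obtain a finite-sample difference equation (Theorem 4). It has one new leading term, governed by a per-step signal-to-noise ratio $s=\kappa n\theta^4/(4\pi d)$.
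- We prove a description of Phase I for every deterministic learning-rate schedule (Theorem 5). For an explicit schedule, we prove alignment in Phase II with a rate (Theorem 6).
- We prove that no neuron-wise optimizer makes the squared correlation grow faster than $(1+s)^t$, the rate of our schedule (Theorem 7). The learning time is therefore $\log d/\log(1+s)$, including the constant (Theorem 8).

### 1.1. Related Work

**GCNs on CSBM and XOR-CSBM.** Baranwal et al. [3] studied the effect of graph convolutions on XOR-CSBM. Gradient training of GCNs was analyzed in [9, 17] for models in which a linear feature carries the label. Our closest predecessor is [10]. We take from it the model, the factorization (1) of the gradient, and the population drift.

**Gradient descent for XOR.** Glasgow [8] proved that SGD learns Boolean XOR from $d\,\mathrm{polylog}\,d$ samples, and used the decomposition of a neuron that we adopt. Gaussian XOR is treated in [7], and scaling limits for the XOR mixture in [6]. These works have no graph and give no sharp sample threshold. They do train both layers with the logistic loss, which our upper bound does not cover.

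**The search phase of online SGD.** The effect of gradient noise on the weight norm already appears in [15]. For information exponent two, [5] proves a $d\log d$ lower bound for spherical SGD with small steps. Escape times are computed from limiting equations and optimized over the step size in [2], and [1] gives upper bounds for large batches. The lower bounds of [4] concern vanilla SGD and hold up to logarithms. Kovačević et al. [11] point out the difficulty of a lower bound that covers all batch sizes and schedules. For our model, Theorem 7 keeps the logarithm for arbitrary update rules and polynomial batch sizes.

**Adaptive lower bounds.** Controlling mutual information round by round is an idea of Price and Woodruff [13]. Variants were developed for PCA queries [16] and ridge bandits [14], and [16] truncates at the first unusually informative query. We use both ideas. The new step is to compute the information in one GCN gradient with its exact constant.

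### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\varphi,\Phi$ for the standard normal density and distribution function. Logarithms are natural. The constant $C$ may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

## 2. Setup

### 2.1. XOR-CSBM

**Definition 1 (XOR-CSBM batch).** *Let $\mu_1,\mu_{-1}\in\mathbb R^d$ be orthonormal, $\theta>0$ and $\alpha,\beta\in[0,1]$. Each of the $N$ nodes of a graph has a label $y_i$ and a feature*
$$x_i=\theta\varsigma_i\mu_{y_i}+z_i,$$
*where $y_i,\varsigma_i\sim\mathrm{Unif}\{\pm1\}$ and $z_i\sim\mathcal N(0,I_d)$ are all independent. Given these variables, distinct nodes are joined independently, with probability $\alpha$ if their labels agree and $\beta$ otherwise.*

*A batch is a disjoint union of $B$ independent graphs. It has $n=BN$ nodes, feature matrix $X\in\mathbb R^{n\times d}$ and adjacency matrix $A$. Independent variables $b_i\sim\mathrm{Ber}(\rho)$ mark the labelled nodes.*

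The setting of [10] is $B=\rho=1$.

### 2.2. Two-Layer GCN

Let $\tilde A$ be $A+I$ with every row normalized to sum to one. The network is
$$f(X,A)=\tilde A\,\mathrm{ReLU}(XW)\,a,\qquad W=[w_1,\dots,w_K].$$
The output weights $a_j\in\{\pm K^{-1/2}\}$ are fixed. The neurons are initialized independently as $w_j\sim\mathcal N(0,I_d)$. We usually drop the index $j$.

### 2.3. Problem Settings

Step $t$ draws a fresh batch and sets
$$W^{(t+1)}=W^{(t)}-\eta_t\nabla_W\mathcal L,\qquad \mathcal L=-\frac1n\sum_ib_iy_if(X,A)_i,$$
where the rates $\eta_t\ge0$ are deterministic. With $G_i(w)=\mathbf 1\{x_i^\top w>0\}$,
$$-\nabla_w\mathcal L=\frac an\sum_iy_iF_iG_i(w)x_i,\qquad F_i=y_i\sum_j\tilde A_{ji}b_jy_j. \tag{1}$$
Define
$$g=\mathbb EF_1,\quad h=\mathbb EF_1^2,\quad \kappa=\frac{g^2}{h},\quad s=\frac{\kappa n\theta^4}{4\pi d},\quad T_*=\frac{\log d}{\log(1+s)}.$$

**Assumption 1.** *As $d\to\infty$, there is $L=d^{o(1)}$ with $L\ge\log d$ such that*
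$$d/L\le n\le e^L,\qquad 1/L\le\theta\le L,\qquad |g|\ge1/L,\qquad K\le L.$$

The graphs may be sparse or dense, and homophilic or heterophilic. Small graphs are covered by taking $B$ large. We fix any $c_0\ge20$ and set $T_{\max}=L^{c_0}$. Constants may depend on $c_0$.

The lower bounds concern two larger classes of algorithms. Each may use a random seed, independent of the directions and the data, which includes the initialization.

**Definition 2 (Online methods).**

1. *A neuron-wise optimizer chooses $w_j^{(t+1)}$ as an arbitrary function of the seed and of the gradients (1) received by neuron $j$ at steps $0,\dots,t$.*
2. *A first-order method of width $K$ chooses $W^{(t)}\in\mathbb R^{d\times K}$ and observes $(y,b,A,XW^{(t)})$ on a fresh batch. It then chooses $V\in\mathbb R^{n\times K}$ and observes $X^\top V$. Each choice may depend on everything observed so far.*

The first class includes momentum, Adam, weight decay and per-neuron normalization. By the chain rule, the second includes gradient training of any network that reads $X$ only through $XW$, with any loss and optimizer.

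## 3. Learning Dynamics of GCN

We first give the stochastic difference equation, then its two phases, and finally the matching lower bound.

### 3.1. Difference Equation of Online Gradient Descent

**Definition 3.** *For a neuron $(w,a)$, let $\mu_{sig}=\mu_{\mathrm{sgn}(ag)}$ and $\mu_{opp}=\mu_{-\mathrm{sgn}(ag)}$. Write*
$$w=p\,\mu_{sig}+q\,\mu_{opp}+w_\perp,\qquad r=\|w\|,\quad u=w/r,\quad m=p/r,\quad m'=q/r,$$
*where $w_\perp$ is orthogonal to $\mu_{\pm1}$. A zero neuron has $u=0$ and $m=m'=0$. Put*
$$\psi(x)=\int_0^xe^{-\theta^2v^2/2}dv,\quad \chi(x)=\int_0^xve^{-\theta^2v^2/2}dv,\quad \gamma=\chi(m)-\chi(m'),\quad \tau_t=\frac{\eta_t|g|\theta^2}{\sqrt{8\pi K}}.$$

**Theorem 4.** *Under Assumption 1, every neuron satisfies*
$$w^{(t+1)}=w^{(t)}+\tau_t\Big(\psi(m_t)\mu_{sig}-\psi(m_t')\mu_{opp}-\gamma_tu_t+\frac{\omega_t}{\sqrt s}+\xi_t\Big). \tag{2}$$
*Here $\omega_t$ is a unit vector orthogonal to $\mu_{\pm1}$ and $w^{(t)}$, and $\mathbb E[\|\xi_t\|^2\mid\text{past}]\le L^C/(sd)$.*

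The first three terms in the parentheses are the drift of [10, Theorem 5]. At initialization this drift has order $d^{-1/2}$. Hence, when $s$ is of order one, the new term $\omega_t/\sqrt s$ is larger by a factor of order $\sqrt d$.

### 3.2. The Two Phases

Define deterministic sequences by $R_0=\sqrt d$, $P_0=Q_0=1$, $\delta_t=\tau_t/R_t$ and
$$R_{t+1}^2=R_t^2+\frac{\tau_t^2}{s},\qquad P_{t+1}^2=(1+\delta_t)^2P_t^2+\frac{\tau_t^2}{sd},\qquad Q_{t+1}^2=(1-\delta_t)^2Q_t^2+\frac{\tau_t^2}{sd}. \tag{3}$$

**Theorem 5 (Phase I).** *Under Assumption 1 there is a constant $C_1$ such that the following holds w.h.p. for any given schedule. For all neurons and all $t\le T_{\max}$ with $\max_{k\le t}P_k/R_k\le L^{-C_1}$,*
$$L^{-C_1}P_t\le|p_t|\le L^{C_1}P_t,\qquad |q_t|\le L^{C_1}Q_t+\frac{|p_t|}L,\qquad \Big|\frac{r_t}{R_t}-1\Big|\le\frac1L,\qquad |m_t|\le\frac1L.$$

Thus $dm_t^2$ agrees, up to factors $L^C$, with $\Lambda_t=dP_t^2/R_t^2$. This sequence obeys
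$$\Lambda_0=1,\qquad \Lambda_{t+1}=\frac{(1+\delta_t)^2\Lambda_t+\delta_t^2/s}{1+\delta_t^2/s}. \tag{4}$$
The coefficient of $\Lambda_t$ is largest at $\delta_t=s$. That choice gives $\Lambda_{t+1}=(1+s)\Lambda_t+s/(1+s)$, and so
$$(1+s)^t\le\Lambda_t\le2(1+s)^t.$$
Its learning rate grows geometrically. Since (1) is invariant under positive rescaling of $w$, this is equivalent to a constant rate with weight decay, as in [12].

Let $\bar s=\min(s,1)$ and $\theta_+=\max(\theta,1)$. All neurons share the following schedule, in which $C_2$ is a sufficiently large constant.

1. Use $\delta_t=s$ until $P_t/R_t$ reaches $L^{-C_1}/2$. Shorten the last step to hit this value exactly, and call the hitting time $t_0$.
2. Take one step with $\delta_{t_0}=1$, and set $t_1=t_0+1$.
3. Use $\delta_t=\bar s/5$ until $t_2=t_1+\lceil C_2(\log L)/\bar s\rceil$.
4. From $t_2$ on, use the constant rate $\tau_t=\bar sR_{t_2}/5$.

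**Theorem 6 (Phase II).** *Under Assumption 1, this schedule has $t_2\le T_*+C(\log L)/\bar s$. W.h.p., for all neurons and all $1\le k\le T_{\max}-t_2$,*
$$1-m_{t_2+k}^2\le1300\,\theta_+^2\Big(\frac1{k^2}+\frac1{sk}\Big).$$

### 3.3. Impossibility of Faster Learning

In the lower bounds, $(\mu_1,\mu_{-1})$ is a uniformly random orthonormal pair. This prevents an algorithm from having the answer built in.

**Theorem 7.**

*(i) Under Assumption 1, every neuron-wise optimizer satisfies, w.h.p. for all neurons and all $t$,*
$$m_t^2+m_t'^2\le L^C\,\frac{(1+s)^t}{d}.$$

*(ii) Let $d\ge3$ and $\epsilon\in(0,1)$, with all other parameters arbitrary. Every first-order method of width $K$ satisfies*
$$\mathbb P\Big(\max_{t\le T,\,j\le K}|\mu_1^\top u_j^{(t)}|>\epsilon\Big)\le\frac{K(\log d+T(\theta^2+2))}{\epsilon^2(d-2)}\Big(1+\frac{(1+\epsilon^2)n\theta^4}{2(d-2)}\Big)^T.$$
*The same bound holds for $\mu_{-1}$.*

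Combining the upper and lower bounds gives our main result.

**Theorem 8 (Sharp learning time).** *Let Assumption 1 hold with $L$ a fixed power of $\log d$ and $n\le dL$. Suppose that $\theta^2=o(\log d)$, or that $\theta^2=O(\log d)$ and $s\to\infty$. For every fixed $\epsilon\in(0,1)$, the following limits hold in probability, uniformly over the neurons.*

*(i) With the schedule above, $m_t^2\to1$ at $t=\lceil(1+\epsilon)T_*\rceil$.*

*(ii) With any neuron-wise optimizer, $\max_{t\le(1-\epsilon)T_*}m_t^2\to0$.*

*(iii) With plain gradient descent at any constant learning rate, $\max_{t\le(1-\epsilon)(\log d)^2/(16s)}m_t^2\to0$.*

When $s\to0$, the critical total number of nodes is
$$nT_*=(1+o(1))\,\frac{4\pi}{\kappa\theta^4}\,d\log d.$$
For bounded $s$, part (iii) shows that the constant rate considered in [10] loses a further factor of order at least $\log d$. The first logarithm cannot be removed even by changing the network.

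**Corollary 9.** *Fix $\theta,c>0$, and suppose that $\min(n,d)/K\ge d^c$. To reach a nonvanishing correlation with nonvanishing probability, a first-order method of width $K$ needs*
$$nT\ge(2-o(1))\,\theta^{-4}\,d\log\big(\min(n,d)/K\big).$$

## 4. Conclusion

We determined the time of feature learning for the two-layer GCN on XOR-CSBM and proved that scheduled gradient descent is optimal among neuron-wise optimizers. The graph affects this time only through $\kappa$. The sharp result uses fresh batches of nearly linear size and a schedule that depends on the model parameters. For methods that couple neurons or change the network, our upper and lower bounds on the per-step ratio differ by the factor $2\pi/\kappa$.

## Appendix A. Effect of the Graph

### A.1. Concentration of the Graph Factors

**Lemma 10.** *Let $n\ge2$ and fix $w\ne0$. Define*
$$g_\pm=\frac2n\sum_{i:\,y_i=\pm1}F_i,\qquad \hat h(w)=\frac2n\sum_iF_i^2G_i(w).$$
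*Then $\mathbb Eg_\pm=g$, $\mathbb E\hat h(w)=h\le C\log^2n$, and all three variables have variance at most $C(\log n)^4/n$. The constant is absolute.*

**Proof.** Let $c_i=\sum_j\tilde A_{ji}$ and $c_*=\max_ic_i$. Then $|F_i|\le c_i$ and $1\le c_*\le n$. Each degree is binomial with mean $\Delta=(N-1)(\alpha+\beta)/2$. By Chernoff's bound, the following holds with probability at least $1-2n^{-7}$.

- If $\Delta\le100\log n$, all degrees are at most $600\log n$, so $c_*\le1+600\log n$.
- Otherwise, all degrees lie in $[\Delta/2,3\Delta/2]$, so $c_*\le3$.

Hence $\mathbb Ec_*^4\le C\log^4n$, which also bounds $h$.

Generate the edges by thresholding independent uniform variables. Let block $k$ consist of $y_k$, $b_k$ and the uniforms of the pairs $(j,k)$ with $j<k$. Resampling this block changes only $y_k$, $b_k$ and edges at $k$. Mark the resampled quantities by primes, and put $v_i=y_iF_i=\sum_j\tilde A_{ji}b_jy_j$.

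Row $j\ne k$ of $\tilde A$ changes by at most $2(\tilde A_{jk}+\tilde A'_{jk})$ in $\ell^1$. Therefore
$$\|v-v'\|_1\le2+2c_k+2c_k'\le3(c_*+c_*').$$
It follows that $\sum_{y_i=\pm1}F_i$ changes by at most $4(c_*+c_*')$, and $\sum_iF_i^2$ by at most $3(c_*+c_*')^2$. The Efron–Stein inequality bounds the variances of these sums by $Cn\log^4n$.

Flipping all labels preserves every $F_i$, so $\mathbb Eg_\pm=g$. Given $(y,b,A)$, the features are independent and symmetric, so the $G_i(w)$ are independent fair coins. Thus $\hat h(w)$ has conditional mean $n^{-1}\sum_iF_i^2$ and conditional variance $n^{-2}\sum_iF_i^4$. This proves the remaining claims. ∎

Under Assumption 1, the lemma gives, for large $d$,
$$\kappa\ge L^{-5},\qquad L^{-10}n\le sd\le L^4n,\qquad s\ge L^{-11},\qquad T_*\le2L^{12}. \tag{5}$$

### A.2. Comparison of GCN and MLP

Let $g_\circ,h_\circ$ be the values of $g,h$ at $\rho=1$, and let $\iota=\mathbb E(1+\deg_1)^{-1}$. Suppose that $\alpha+\beta>0$, and put $\phi=(\alpha-\beta)/(\alpha+\beta)$. By exchangeability,
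$$g_\circ=\mathbb E\sum_j\tilde A_{1j}y_1y_j=\phi+(1-\phi)\iota,\qquad \mathbb E\sum_j\tilde A_{j1}^2=\iota.$$
The first identity is [10, Lemma 11]. Averaging over $b$ gives $g=\rho g_\circ$ and $h=\rho^2h_\circ+\rho(1-\rho)\iota$. Hence
$$\kappa=\rho\cdot\frac{g_\circ^2}{\rho h_\circ+(1-\rho)\iota}.$$

A multilayer perceptron (MLP) is the case $A=0$, where $\kappa=\rho$. With all labels observed, convolution therefore never shortens $T_*$. As $\rho\to0$, it multiplies the effective sample size by $g_\circ^2/\iota$. When $|\phi|\Delta\to\infty$, this factor is asymptotic to the Kesten–Stigum ratio $\phi^2\Delta$.

## Appendix B. Proof of Theorem 4

Write $\mu=\mu_{sig}$ and $\nu=\mu_{opp}$. By exchanging the two classes, we may assume $ag>0$. Put $\lambda=\theta^2/\sqrt{8\pi}$, so that $sd=2\lambda^2\kappa n$. The update is $w+\tau H(u)$, where
$$H(u)=\frac1{\lambda gn}\sum_iy_iF_iG_i(u)x_i.$$
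Let $\bar H(u)=\psi(m)\mu-\psi(m')\nu-\gamma u$. Let $e=w_\perp/\|w_\perp\|$, and let $\Pi$ project onto the orthogonal complement of $\mathrm{span}(\mu,\nu,e)$.

**Inside the span.** Gaussian integration gives
$$\mathbb E[G_i(u)x_i\mid y_i=1]=\theta\big(\Phi(\theta m)-\tfrac12\big)\mu+\varphi(\theta m)u=2\lambda\big[\psi(m)\mu+(\theta^{-2}-\chi(m))u\big].$$
The other class is analogous, so
$$\mathbb E[H(u)\mid y,b,A]=\frac{g_+}g\big[\psi(m)\mu+(\theta^{-2}-\chi(m))u\big]-\frac{g_-}g\big[\psi(m')\nu+(\theta^{-2}-\chi(m'))u\big]. \tag{6}$$
By Lemma 10, this vector differs from $\bar H(u)$ by at most $L^C/n$ in mean square.

The summands of $H$ are conditionally independent. Along any unit vector, the expected conditional variance is therefore at most $h(1+\theta^2)/(\lambda^2g^2n)$. Summing over the three directions gives
$$\mathbb E\|(I-\Pi)H-\bar H\|^2\le L^C/n.$$

**Outside the span.** The vectors $\Pi x_i=\Pi z_i$ are independent of $(y,b,A)$ and of the gates $G_i(u)$. Conditionally on these variables,
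$$\Pi H\sim\mathcal N\Big(0,\frac{\hat h(u)}{h\,sd}\,\Pi\Big).$$
Thus $s\|\Pi H\|^2$ is $\hat h(u)/h$ times an independent chi-square variable with $d-3$ degrees of freedom, divided by $d$. Lemma 10 yields
$$\mathbb E(\sqrt s\|\Pi H\|-1)^2\le\mathbb E(s\|\Pi H\|^2-1)^2\le L^C/d.$$

Take $\omega=\Pi H/\|\Pi H\|$, or any unit vector in the range of $\Pi$ if $\Pi H=0$. Set $\xi=H-\bar H-\omega/\sqrt s$. The two estimates and (5) prove the theorem. ∎

## Appendix C. Proofs of the Two Phases

We keep the notation of Appendix B, with a subscript $k$ for step $k$.

### C.1. Control of the Noise

The noise along $\mu$ can be as large as the initial signal, so we must exclude cancellation. For this we compare $p_k$ with the linear process
$$\ell_0=p_0,\qquad \ell_{k+1}=(1+\delta_k)\ell_k+\tau_k\xi_k^0,\qquad \xi_k^0=\mu^\top H_k(e_k).$$

**Lemma 11.** *Let $J$ be a sufficiently large fixed power of $L$, with $J\ge\max(T_{\max},1+\theta^2,1/s)$. W.h.p., for all neurons and all $k\le T_{\max}$:*

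1. *$|p_0|,|q_0|\le J$ and $|r_0/R_0-1|\le J/\sqrt d$;*
2. *$\|\xi_k\|\le J/\sqrt{sd}$;*
3. *$|\mu^\top\xi_k-\xi_k^0|\le J\sqrt{(|m_k|+|m_k'|)/(sd)}$;*
4. *$|\ell_k|\ge P_k/J$.*

**Proof.** It suffices to bound each failure probability by $L^C/J+L^C/d$, with $C$ independent of $J$, and to take a union bound. Claims 1 and 2 follow from Markov's inequality and Theorem 4.

For claim 3, the difference equals $\mu^\top(H(u)-H(e)-\bar H(u))$. By (6), its conditional mean given $(y,b,A)$ has second moment at most $L^Cm^2/n$. The gates $G_i(u)$ and $G_i(e)$ can differ only if
$$\sqrt{1-m^2-m'^2}\,|x_i^\top e|\le|m||x_i^\top\mu|+|m'||x_i^\top\nu|.$$
Here $x_i^\top e$ is standard normal and independent of $y_i$ and the other two projections. Its density is bounded, so
$$\mathbb E\big[(x_i^\top\mu)^2\mathbf 1\{G_i(u)\ne G_i(e)\}\mid y_i\big]\le C(1+\theta)^3(|m|+|m'|).$$
(If $m^2+m'^2>1/2$, this bound is immediate.) By conditional independence, the difference has second moment at most $L^C(|m|+|m'|)/n$ given the past. Markov's inequality gives claim 3.

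For claim 4, fix a neuron. From batch $k$, form
$$\mathcal D_k=\big(y,b,A,(\varsigma_i)_i,(z_i^\top e_k)_i\big),\qquad Z_k=(z_i^\top\mu)_i.$$
Given the past, this pair has a fixed law, under which $Z_k\sim\mathcal N(0,I_n)$ is independent of $\mathcal D_k$. Hence $p_0,\mathcal D_0,Z_0,\mathcal D_1,Z_1,\dots$ are mutually independent.

Given all the $\mathcal D_k$, the variables $p_0,\xi_0^0,\xi_1^0,\dots$ are therefore independent Gaussians, and $\xi_k^0$ has variance $\hat h(e_k)/(h\,sd)$. By Lemma 10, with probability $1-L^C/d$ these variances are at least $1/(2sd)$ for all $k\le T_{\max}$. On that event, (3) shows that $\ell_k$ is conditionally Gaussian with variance at least $P_k^2/2$. It lies in $[-P_k/J,P_k/J]$ with probability at most $2/J$. ∎

### C.2. Proof of Theorem 5

Work on the event of Lemma 11, and define $C_1$ by $L^{C_1}=J^{12}$. Fix $t\le T_{\max}$ with
$$\bar m:=\max_{k\le t}P_k/R_k\le J^{-12}.$$
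Note that $\bar m\ge d^{-1/2}$. From (3),
$$(1+\delta_k)P_k\le P_{k+1},\qquad |1-\delta_k|Q_k\le Q_{k+1},\qquad \frac{\tau_k}{\sqrt{sd}}\le\min\Big(P_{k+1},Q_{k+1},\frac{R_{k+1}}{\sqrt d}\Big). \tag{7}$$

**Upper bounds.** We prove by induction on $k\le t$ that
$$|p_k|,|q_k|\le J^3P_k,\qquad |r_k/R_k-1|\le J^5\bar m. \tag{8}$$
The case $k=0$ follows from Lemma 11. Suppose that (8) holds up to some $k<t$. Then $|m_k|,|m_k'|\le2J^3P_k/R_k$. Since $|\psi(x)/x-1|\le\theta^2x^2/6$ and $0\le\chi(x)\le x^2/2$, equation (2) gives
$$p_{k+1}=\big(1+\delta_k(1+\epsilon_k)\big)p_k+\tau_k\mu^\top\xi_k,\qquad q_{k+1}=\big(1-\delta_k(1+\epsilon_k')\big)q_k+\tau_k\nu^\top\xi_k, \tag{9}$$
with $|\epsilon_k|,|\epsilon_k'|\le3J^5\bar m$. By (7),
$$\frac{|p_{k+1}|}{P_{k+1}}\le(1+3J^5\bar m)\frac{|p_k|}{P_k}+J.$$
Iterating at most $J$ times bounds the left side by $e^{3J^6\bar m}(J+J^2)\le J^3$. The same argument applies to $q$.

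For the norm, we have
$$\tau_k\|\bar H(u_k)\|\le6J^3\delta_kP_k\le6J^3\bar mR_{k+1},\qquad \tau_k\|\xi_k\|\le J\bar mR_{k+1}.$$
Also $\omega_k\perp w^{(k)}$, and $r\mapsto\sqrt{r^2+\tau_k^2/s}$ is 1-Lipschitz. Hence
$$|r_{k+1}/R_{k+1}-1|\le|r_k/R_k-1|+7J^3\bar m.$$
The accumulated error is at most $(J+7J^4)\bar m\le J^5\bar m$, which proves (8).

**The signal component.** Subtract the recursion for $\ell_k$ from (9). Lemma 11, (7) and (8) give
$$\frac{|p_t-\ell_t|}{P_t}\le J\big(3J^8\bar m+2J^{5/2}\sqrt{\bar m}\big)\le J^{-2}.$$
Therefore $|p_t|\ge P_t/(2J)$.

**The opposite component.** Unroll the second recursion in (9) with the multipliers $1-\delta_k$. By (7), the initial value and each noise term contribute at most $JQ_t$. Each term $\delta_k\epsilon_k'q_k$ contributes at most $3J^8\bar mP_t$. Thus
$$|q_t|\le J^3Q_t+3J^{-3}P_t\le J^3Q_t+|p_t|/L.$$
The bounds on $r_t$ and $m_t$ follow from (8). ∎

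### C.3. Proof of Theorem 6

**The end of Phase I.** The right side of (4) is continuous in $\delta_t$ and equals $\Lambda_t$ at $\delta_t=0$, so the shortened step exists. Since $(1+s)^{t_0-1}\le\Lambda_{t_0-1}<d$, we have $t_0\le T_*+1$. This gives the bound on $t_2$.

The step with $\delta_{t_0}=1$ gives
$$\bar s\Lambda_{t_0}\le\Lambda_{t_1}\le4\Lambda_{t_0},\qquad Q_{t_1}\le R_{t_1}/\sqrt d.$$
So Theorem 5 applies at $t_1$. With $\zeta_*=L^{-2C_1-6}\le1/\theta_+$, it yields
$$|p_{t_1}|\ge\zeta_*R_{t_1},\qquad |q_{t_1}|\le|p_{t_1}|/10,\qquad |r_{t_1}-R_{t_1}|\le R_{t_1}/L.$$
Replacing $\mu$ by $-\mu$ if necessary, assume $p_{t_1}>0$.

**An invariant region.** For $t_1\le t\le T_{\max}$ we have $\delta_t\le\bar s/5$. Set
$$\zeta_t=p_t/R_t,\qquad \Sigma_t=\sum_{k=t_1}^{t-1}\tau_k\|\xi_k\|\le J^2R_t/\sqrt d.$$
We prove the following by induction, starting from $t_1$.

- (a) $r_t\ge R_t-R_{t_1}/L-\Sigma_t$ and $\|w_\perp^{(t)}\|\le R_t+R_{t_1}/L+\Sigma_t$.
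- (b) $|q_t|\le|q_{t_1}|+\Sigma_t$.
- (c) $p_t\ge p_{t_1}$ and $\zeta_t\ge\zeta_*$.

Assume these at time $t$. They imply
$$|q_t|\le p_t,\qquad \|w^{(t)}_\perp\|\le1.1R_t,\qquad \tau_t/r_t\le1/4,\qquad 0\le\gamma_t\le\chi(m_t)\le1/2.$$
In (2), the drift therefore multiplies $q_t$ and $w_\perp^{(t)}$ by numbers in $[0,1]$. This gives (b) and the second part of (a) at time $t+1$.

The function $x\psi(x)-\chi(x)$ is even and has derivative $\psi(x)$. Since $|m_t'|\le m_t$, it follows that $u_t^\top\bar H(u_t)\ge0$. Hence
$$r_{t+1}\ge\sqrt{r_t^2+\tau_t^2/s}-\tau_t\|\xi_t\|,$$
which gives the first part of (a).

For (c), Chebyshev's integral inequality gives $\chi(x)\le x\psi(x)/2$ for $x\ge0$. Also $r_t\le2\max(p_t,R_t)$, so $m_t\ge\frac12\min(\zeta_t,1/\theta_+)$. Since $\psi$ is increasing and $\psi(x)\ge e^{-1/8}x$ on $[0,1/(2\theta_+)]$,
$$\psi(m_t)-\gamma_tm_t\ge\tfrac12\psi(m_t)\ge0.22\min(\zeta_t,1/\theta_+).$$
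For large $d$ we have $\|\xi_t\|\le0.02\zeta_*$. Moreover, $R_{t+1}/R_t\le\sqrt{1+\delta_t/5}$. Therefore
$$p_{t+1}\ge p_t+\frac{\tau_t}5\min(\zeta_t,1/\theta_+),\qquad \zeta_{t+1}\ge\sqrt{1+\delta_t/5}\,\min(\zeta_t,1/\theta_+). \tag{10}$$
This proves (c) and completes the induction.

**Alignment.** If $C_2$ is large, (10) gives $\zeta_t\ge1/\theta_+$ for all $t_2\le t\le T_{\max}$. Let $\tau$ be the final constant rate and $t=t_2+k$. Then
$$p_t\ge\frac{k\tau}{5\theta_+},\qquad q_t^2+\|w^{(t)}_\perp\|^2\le2R_t^2=2\tau^2\Big(\frac{25}{\bar s^2}+\frac ks\Big).$$
Hence
$$1-m_t^2\le\theta_+^2\Big(\frac{1250}{(\bar sk)^2}+\frac{50}{sk}\Big).$$
This implies the stated bound when $sk\ge1$. When $sk<1$, the stated bound exceeds one. ∎

## Appendix D. Information Lower Bounds

### D.1. An Information Recursion

Consider a first-order method of width $K$, and write $\mu=\mu_1$ and $\nu=\mu_{-1}$. We reveal $\nu$, so that $\mu$ is uniform on the unit sphere of $\nu^\perp$.

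Project the columns of $W^{(t)}$ onto $\nu^\perp$, and let $U$ be an orthonormal basis of their span. Put $M_t=\|U^\top\mu\|$, which bounds $|\mu^\top u_j^{(t)}|$ for every $j$. In this appendix, $\Pi$ projects onto the orthogonal complement of $\mathrm{span}(U,\nu)$. Let $\bar V$ be an orthonormal basis of the column space of $V$.

We build a transcript $\mathcal H_t$, starting from $\nu$ and the seed. Step $t$ first appends the bit $\mathbf 1\{M_t\le\epsilon\}$. If the bit is zero, $W$ is frozen forever and no more data are appended. Otherwise, the step appends
$$O_1=(y,b,A,X\nu,XU),\qquad O_2=\Pi X^\top\bar V.$$
These determine $XW^{(t)}$ and $X^\top V$. If the original method exceeds correlation $\epsilon$ by time $T$, then $M_T>\epsilon$ in the stopped process. Define
$$I_t=I(\mu;\mathcal H_t\mid\nu),\qquad Y_t=2I_t+K\log d,$$
so that $I_0=0$.

**Information bounds correlation.** Write a standard Gaussian vector in $\nu^\perp$ as its norm times an independent uniform direction. For fixed $U$ and $0<c<1/2$, Jensen's inequality then gives
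$$\mathbb E_\mu e^{c(d-1)\|U^\top\mu\|^2}\le(1-2c)^{-K/2}.$$
Take $c=(1-1/d)/2$. We apply the inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$ to the posterior and the prior of $\mu$, and average. This yields
$$(d-2)\,\mathbb EM_t^2\le Y_t. \tag{11}$$

**Correlation bounds new information.** The bit contributes at most $\log2$. We bound the contributions of $O_1$ and $O_2$ by their expected divergences from reference laws that do not depend on $\mu$. Put $\vartheta=\theta M_t$.

In $O_1$, only the vectors $U^\top x_i$ with $y_i=1$ have laws that depend on $\mu$. Each is an equal mixture of $\mathcal N(\pm\theta U^\top\mu,I)$. Its likelihood ratio to $\mathcal N(0,I)$ has second moment $\cosh\vartheta^2$, so its divergence is at most $\log\cosh\vartheta^2\le\vartheta^4/2$. On $\{M_t\le\epsilon\}$, the divergence of $O_1$ is therefore at most $n\theta^4\epsilon^2M_t^2/4$.

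Next, let $S_i=\varsigma_i\mathbf 1\{y_i=1\}$. Given $(\mu,\mathcal H_t,O_1,S)$, the matrix $O_2$ equals $\theta\Pi\mu S^\top\bar V$ plus independent $\mathcal N(0,\Pi)$ columns. By convexity, after averaging over $S$ its divergence from pure noise is at most the conditional mean of $\theta^2\|\bar V^\top S\|^2/2$.

Given $(\mu,\mathcal H_t,O_1)$, the matrix $\bar V$ is fixed. The $S_i$ are then independent, with variances at most one and means
$$\hat S_i=\mathbf 1\{y_i=1\}\tanh(\theta\mu^\top UU^\top x_i).$$
So the conditional mean of $\|\bar V^\top S\|^2$ is at most $K+\|\bar V^\top\hat S\|^2$. The chain rule now gives
$$Y_{t+1}\le Y_t+K(\theta^2+2)+\mathbb E\Big[\mathbf 1\{M_t\le\epsilon\}\Big(\frac{n\theta^4\epsilon^2}2M_t^2+\theta^2\|\bar V^\top\hat S\|^2\Big)\Big]. \tag{12}$$

Finally, condition on $(\mu,\mathcal H_t)$ and $y_i=1$, and let $Z\sim\mathcal N(0,1)$. By the tower property and because $\tanh$ is odd and 1-Lipschitz,
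$$\mathbb E\hat S_i^2=\mathbb ES_i\hat S_i=\mathbb E\tanh(\vartheta^2+\vartheta Z)\le\vartheta^2,\qquad \mathbb E|\hat S_i|\le\vartheta\big(\sqrt{2/\pi}+\vartheta\big). \tag{13}$$

### D.2. Proof of Theorem 7

**Proof of (ii).** By (13), the conditional mean of $\|\bar V^\top\hat S\|^2\le\|\hat S\|^2$ is at most $n\theta^2M_t^2/2$. Equations (11) and (12) then give
$$Y_{t+1}\le(1+s')Y_t+K(\theta^2+2),\qquad s'=\frac{(1+\epsilon^2)n\theta^4}{2(d-2)}.$$
Hence $Y_T\le(1+s')^TK(\log d+T(\theta^2+2))$. Equation (11) and Markov's inequality prove the claim. The claim for $\mu_{-1}$ is symmetric.

**Proof of (i).** Each neuron is a method of width one with $V_i=y_iF_iG_i(w)$. If $w=0$, then $V=0$ and $\bar V^\top\hat S$ vanishes, so assume $w\ne0$. We condition on $(\mu,\mathcal H_t)$ with $M_t\le\epsilon$.

Given $(y,b,A)$, the pairs $(G_i,\hat S_i)$ are independent. The reflection $x_i\mapsto-x_i$ preserves their law and sends $(G_i,\hat S_i)$ to $(1-G_i,-\hat S_i)$. Thus $G_i$ is a fair coin independent of $|\hat S_i|$. By (13),
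$$\big|\mathbb E[G_i\hat S_i\mid y_i=1]\big|\le\frac\vartheta2\big(\sqrt{2/\pi}+\vartheta\big).$$
Splitting $V^\top\hat S=\sum_{y_i=1}F_iG_i\hat S_i$ into its conditional mean and fluctuation gives
$$\mathbb E(V^\top\hat S)^2\le\frac{n^2\,\mathbb Eg_+^2}{16}\,\vartheta^2\big(\sqrt{2/\pi}+\vartheta\big)^2+nh\vartheta^2.$$

We have $\|V\|^2=n\hat h(w)/2$. Let $\mathcal B=\{\hat h(w)<(1-d^{-1/4})h\}$. Lemma 10 gives $\mathbb P(\mathcal B)\le L^Cd^{-1/2}$ and $\mathbb Eg_+^2\le g^2+L^C/n$. The event $\mathcal B$ depends only on $(y,b,A)$ and the gates, so
$$\mathbb E[\|\hat S\|^2\mathbf 1_{\mathcal B}]\le n\vartheta^2\,\mathbb P(\mathcal B).$$
Combining these estimates with (5),
$$\mathbb E\|\bar V^\top\hat S\|^2\le\frac{2\,\mathbb E(V^\top\hat S)^2}{(1-d^{-1/4})nh}+n\vartheta^2\mathbb P(\mathcal B)\le\frac{\kappa n\vartheta^2}{4\pi}\big(1+L^C(\epsilon+d^{-1/4})\big).$$

Since $\theta^2\kappa n\vartheta^2/(4\pi)=sdM_t^2$, the recursion in part (ii) now holds with $K=1$ and
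$$s'=s\big(1+L^C(\epsilon+d^{-1/4})\big).$$
Choose $C_3$ large. For $t\le T_*\le2L^{12}$ and $\epsilon\le L^{-C_3}$, we have $(1+s')^t\le2(1+s)^t$. Therefore
$$\mathbb P(|\mu^\top u_t|>\epsilon)\le\frac{L^{15}(1+s)^t}{\epsilon^2d}.$$

Take $\epsilon^2=L^{30}(1+s)^t/d$ whenever this is at most $L^{-2C_3}$. A union bound over these times, the neurons and the two directions gives failure probability $O(L^{-2})$. At every other time, $L^{30+2C_3}(1+s)^t/d>1$, so the claim is trivial. ∎

### D.3. Proofs of Theorem 8 and Corollary 9

**Proof of Theorem 8.** Here $s\le L^5$, so $T_*\ge c\log d/\log\log d$ for some $c>0$. Also $sT_*\ge\log d$, and $sT_*/\log d\to\infty$ if $s\to\infty$. Hence
$$(\log L)/\bar s=o(T_*),\qquad \theta_+^2=o(T_*^2),\qquad \theta_+^2=o(sT_*).$$
Theorem 6, applied with $k\ge\epsilon T_*/2$, proves (i). For (ii), Theorem 7(i) gives $m_t^2\le L^Cd^{-\epsilon}$ for all $t\le(1-\epsilon)T_*$.

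For (iii), a constant rate $\tau$ gives $R_k^2\ge k\tau^2/s$, so $\delta_k\le\sqrt{s/k}$ for $k\ge1$. By (4), we have $\Lambda_k\ge1$, $\Lambda_1\le2+s$ and $\Lambda_{k+1}\le(1+\delta_k)^2\Lambda_k$. Throughout the stated range of $t$,
$$\Lambda_t\le(2+s)e^{4\sqrt{st}}\le(2+s)\,d^{\sqrt{1-\epsilon}}.$$
This range lies below $T_{\max}$ by (5). Theorem 5 therefore applies and gives $|m_t|\le1/L$. ∎

**Proof of Corollary 9.** Put $D=\min(n,d)/K$. Suppose that $nT\le2(1-c')\theta^{-4}d\log D$ for a fixed $c'>0$. With $\epsilon=1/\log d$, the bound in Theorem 7(ii) is at most
$$\frac{C\log^3d}{D}\,D^{1-c'+o(1)}.$$
This tends to zero because $D\ge d^c$. ∎
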